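# When Weak Duality Implies Strong Duality in Higher-Order Symmetric Multiobjective Programming Involving Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Mond–Weir and Wolfe type nondifferentiable higher-order symmetric dual programs over cones, without convexity or invexity. Suppose that the saddle function is bounded above for one value of the minimizing variable, or bounded below for one value of the maximizing variable. We prove that no positive duality gap can occur if the higher-order terms satisfy a global completeness condition. If they vanish to first order at zero and satisfy a stronger condition, as fixed nonsingular quadratic terms do, then weak duality forces both problems to have weakly efficient solutions with equal values. Both completeness conditions are necessary for scalar unconstrained models with radial terms. For terms $\pm\omega(|p|)$, the stronger condition is $\int_0^1\log\omega>-\infty$. Under coercivity in each variable, the existence result needs no completeness and also covers first-order models.

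**Keywords** Multiobjective programming · Higher-order symmetric duality · Duality gap · Strong duality theorems · Converse duality theorems · Minimax theorems

## 1 Introduction

Symmetric duality for nonlinear programs goes back to Dantzig, Eisenberg and Cottle [4]. Bazaraa and Goode [2] carried it over to cone constraints, and Mond and Weir [12] proposed a pair suited to generalized convexity. Higher-order duals, which contain an auxiliary function that we call a *kernel*, are due to Mangasarian [11]. Chen [3] used them in nondifferentiable multiobjective symmetric duality, and this work was continued by Agarwal et al. [1] and by Lee and Kim [10]. Yang, Yang and Yip [20] observed that the strong and converse duality theorems of [10] depend on an unknown multiplier, and they sought hypotheses on known quantities instead. Debnath et al. [5] dropped a hypothesis from a related theorem.

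These papers share a plan. Weak duality is derived from convexity or one of its generalizations. For strong duality, a solution is assumed to exist, and nondegeneracy conditions are imposed at that solution. But the solution is itself unknown.

In this paper we show that, for a large class of kernels, weak duality already contains strong and converse duality, including the existence of solutions. The simplest case concerns a $C^1$ function $f$ on $\mathbb R^n\times\mathbb R^m$ with $\inf_x\sup_y f<\infty$ or $\sup_y\inf_x f>-\infty$. We prove that every such function satisfies

$$\inf_{x,y}\Big[f+\tfrac12|\nabla_yf|^2\Big]\le\sup_{x,y}\Big[f-\tfrac12|\nabla_xf|^2\Big].\tag{1.1}$$

The two sides are the primal and dual values for quadratic kernels, so weak duality is the opposite inequality. When weak duality holds, both sides are attained at a common critical point. If, in addition, there are only finitely many critical points, one of them is a global saddle point.

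Sections 3 and 4 establish these facts for the multiobjective models of [10, 20], with either a fixed weight or weights ranging over a closed base of the polar ordering cone. Our kernel conditions are global. We produce a pair of solutions, and do not claim that every primal solution is dual feasible. Section 5 shows that the kernel conditions are necessary as well as sufficient in the scalar unconstrained radial case.

The closest results known to us lie outside symmetric duality. On compact convex sets, stationary points of a smooth game exist by the theorem of Hartman and Stampacchia [8]. The sandwich theorem of Silva and Schechter [16, 17] gives a sequence of almost critical points, and hence (1.1), when *both* of the above bounds hold. We need only one bound, and we obtain exact solutions without a Palais–Smale condition. Yang, Kiyavash and He [19] study two-sided Polyak–Łojasiewicz functions, assuming Lipschitz gradients and the existence of a saddle point. Thoma, Shen and He [18] study the solution sets of invex–incave games. Our main theorems assume no invexity.

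The proofs combine Brouwer's theorem with pseudo-gradient fields [13], common ascent directions [6], nonconvex separation [7] and the Łojasiewicz–Kurdyka method of bounding trajectories [9].

## 2 Notations and Preliminaries

Let $Q_1\subseteq\mathbb R^n$ and $Q_2\subseteq\mathbb R^m$ be closed convex cones. For $i=1,\dots,l$, let $C_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$ be nonempty compact convex sets, and let $f_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuously differentiable.

We write $Q^*$ for the positive polar of a cone $Q$, and $s(y|D)=\max_{z\in D}y^Tz$ for a support function. Recall that

$$\partial s(y|D)=\{z\in D:y^Tz=s(y|D)\},\qquad N_{Q}(y)=\{\nu:-\nu\in Q^*,\ y^T\nu=0\},$$

where $N_Q(y)$ is the normal cone at $y\in Q$. The *saddle function* $F=(F_1,\dots,F_l)$ is given by

$$F_i(x,y)=f_i(x,y)+s(x|C_i)-s(y|D_i).$$

Let $K$ be a closed convex cone with $\mathbb R^l_+\subseteq K\ne\mathbb R^l$, and let $e=(1,\dots,1)^T$. Put

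$$\Lambda=\{\lambda\in K^*:\lambda^Te=1\},\qquad\alpha(c)=\min_{\lambda\in\Lambda}\lambda^Tc,\qquad\beta(c)=\max_{\lambda\in\Lambda}\lambda^Tc .$$

The set $\Lambda$ is a nonempty compact convex subset of $\mathbb R^l_+$. The function $\alpha$ is concave, positively homogeneous and nondecreasing in each coordinate. Moreover, $c\in\operatorname{int}K$ if and only if $\alpha(c)>0$.

A *fixed weight* $\bar\lambda$ is the special case $K=\{c:\bar\lambda^Tc\ge0\}$, in which $\Lambda=\{\bar\lambda\}$.

**Definition 2.1** A *cost* on $\mathbb R^m$ is a continuous function $\Phi:\mathbb R^m\times\mathbb R^m\to[0,\infty)$ such that $\Phi(y,\cdot)$ is convex and $\Phi(y,0)=0$. We put $\Phi^*(y,q)=\sup_p[q^Tp-\Phi(y,p)]$. For a $C^1$ curve $\gamma:[0,T]\to\mathbb R^m$, we put

$$J(\gamma)=\int_0^T\exp(t)\,\Phi(\gamma(t),\gamma'(t))\,dt .$$

**Definition 2.2** A cost is *complete* if, for every $M>0$, all curves with $|\gamma(0)|\le M$, $J(\gamma)\le M$ and $T\le M$ lie in a common bounded set. It is *strongly complete* if this holds without the restriction on $T$.

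**Lemma 2.1**

(i) *A cost $\omega(|p|)$ with $\omega>0$ on $(0,\infty)$ is complete. It is strongly complete if and only if*
$$\int_0^1\log\omega(t)\,dt>-\infty.\tag{2.1}$$

(ii) *For a cost $\frac12\mu(|y|)|p|^2$ with $\mu$ positive and continuous, completeness and strong completeness are each equivalent to $\int_0^\infty\sqrt{\mu(t)}\,dt=\infty$.*

*Proof* (i) Convexity gives $v\le\rho+\rho\,\omega(v)/\omega(\rho)$ for $v\ge0$ and $\rho>0$. Taking $\rho=1$ bounds the length of $\gamma$ by $T+J(\gamma)/\omega(1)$, which proves completeness.

By Fubini's theorem, for $c>0$,
$$\int_0^\infty\omega^{-1}(\exp(-ct))\,dt=\frac1c\int_0^{\omega^{-1}(1)}\log\frac1{\omega(v)}\,dv .$$
If (2.1) holds, the choice $\rho(t)=\omega^{-1}(\exp(-t))$ bounds the length by the finite number $\int_0^\infty\rho+\rho(0)J(\gamma)$. If (2.1) fails, motion along a ray with speed $\omega^{-1}(\exp(-2t))$ is unbounded and has $J\le1$.

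(ii) Put $\Omega(\rho)=\int_0^\rho\sqrt\mu$. By the Cauchy–Schwarz inequality, the variation of $\Omega(|\gamma|)$ is at most $\sqrt{2J(\gamma)}$. This gives strong completeness when $\Omega$ is unbounded. Otherwise, radial curves with $\Omega(|\gamma(t)|)=t$ go arbitrarily far with bounded $T$ and $J$. $\square$

Fix costs $\Phi_1$ on $\mathbb R^n$ and $\Phi_2$ on $\mathbb R^m$, possibly zero. For $(x,y)\in Q_1\times Q_2$, let $F'(x,y;d)$ be the one-sided derivative of $F(x,\cdot)$ at $y$ in the direction $d$. Then

$$\pi(x,y;d):=\alpha(F'(x,y;d))=\min_{q\in\Gamma}q^Td,$$

where $\Gamma$ is the compact convex set

$$\Gamma=\Big\{\sum_{i=1}^l\lambda_i[\nabla_yf_i(x,y)-z_i]:\lambda\in\Lambda,\ z_i\in\partial s(y|D_i)\Big\}.$$

Thus $\pi$ is concave and positively homogeneous in $d$. It is also lower semicontinuous in $(x,y,d)$, since the directional derivative of a support function is an infimum of continuous difference quotients.

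**Definition 2.3** Let $T(y)=\mathbb R_+(Q_2-y)$ and
$$\Delta_2(x,y)=\sup_{d\in T(y)}[\pi(x,y;d)-\Phi_2(y,d)]\in[0,\infty].$$
The point $(x,y)$ is *$y$-stationary* if $\pi(x,y;d)\le0$ for all $d\in T(y)$.

Interchanging the two variables and replacing $F$ by $-F$ gives data of the same form. This *exchange* defines $\Delta_1$, using $\Phi_1$, and *$x$-stationarity*. A point is *stationary* if it is both $x$-stationary and $y$-stationary.

**Lemma 2.2** *If $\Delta_2(x,y)<\infty$, there are $\lambda\in\Lambda$, $z_i\in\partial s(y|D_i)$ and $q\in\mathbb R^m$ such that*
$$\sum_{i=1}^l\lambda_i[\nabla_yf_i(x,y)-z_i]-q\in N_{Q_2}(y),\qquad\Phi_2^*(y,q)\le\Delta_2(x,y).$$
*At a $y$-stationary point one can take $q=0$.*

*Proof* On $T(y)$, the concave function $\pi$ lies below the finite convex function $\Phi_2(y,\cdot)+\Delta_2$. By Fenchel's theorem [15, Theorem 31.1], some affine function $q^Td+c$ majorizes the former on $T(y)$ and minorizes the latter everywhere.

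Homogeneity gives $c\ge0$ and $q^Td\ge\pi(x,y;d)$ on the closure of $T(y)$. The first fact yields $\Phi_2^*(y,q)\le\Delta_2$. By the second, $q$ cannot be strictly separated from the closed convex set $\Gamma-N_{Q_2}(y)$, so it belongs to that set. For the last assertion, use the zero cost. $\square$

In the next two lemmas, $L=\theta\circ F$, where $\theta:\mathbb R^l\to\mathbb R$ satisfies

$$\alpha(c-c')\le\theta(c)-\theta(c')\le\beta(c-c')\quad\text{for all }c,c'.\tag{2.2}$$

Such a function is Lipschitz and coordinatewise nondecreasing, and $\theta(c+te)=\theta(c)+t$. The function $-\theta(-c)$ also satisfies (2.2), so the exchange replaces $L$ by $-L$. Given $R,S>1$, put

$$X=\{x\in Q_1:|x|\le R\},\qquad Y=\{y\in Q_2:|y|\le S\}.$$

**Lemma 2.3** *Suppose that $L+\Delta_2>\kappa$ on $X\times Y$, and put $E=\max\{\kappa-L,0\}$. Let $\eta_0:X\to Y$ be continuous. Then there are continuous maps $\eta_t:X\to Y$, $t\ge0$, such that each curve $\gamma(t)=\eta_t(x)$ is $C^1$ and has the following properties.*

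(i) *The function $L(x,\gamma(t))$ is nondecreasing, and $\gamma$ is constant if $E(x,\gamma(0))=0$.*

(ii) *If $|\gamma|\le S-1$ on $[0,T]$, then*
$$\exp(T)\,E(x,\gamma(T))+\int_0^T\exp(t)\,\Phi_2(\gamma,\gamma')\,dt\le E(x,\gamma(0)).\tag{2.3}$$

*Proof* At each point of $X\times Y$, some $d\in T(y)$ satisfies $\pi-\Phi_2>\kappa-L$. By lower semicontinuity and compactness, there are $\delta>0$, a finite open cover $\{O_k\}$ of $X\times Y$, numbers $t_k\ge0$ and points $y_k\in Q_2$ such that
$$\pi(x,y;d)-\Phi_2(y,d)\ge\kappa-L(x,y)+\delta\tag{2.4}$$
holds on $O_k$ with $d=t_k(y_k-y)$.

Let $\{\chi_k\}$ be a subordinate Lipschitz partition of unity. The left side of (2.4) is concave in $d$, so (2.4) holds on all of $X\times Y$ with $d=\sum_k\chi_kt_k(y_k-y)$. Put
$$\zeta(y)=\min\{1,S-|y|\},\qquad c_k=\frac{\zeta E}{E+\delta}\,\chi_kt_k,\qquad V=\sum_kc_k(y_k-y).$$
Since the left side of (2.4) also vanishes at $d=0$, concavity gives
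$$\pi(x,y;V)\ge\Phi_2(y,V)+\zeta E.\tag{2.5}$$

Extend the bounded Lipschitz functions $c_k\ge0$ to $X\times\mathbb R^m$ by projecting onto $Y$. Solve $\gamma'=V(x,\gamma)$ with $\gamma(0)=\eta_0(x)$. The solution exists for all $t\ge0$ and depends continuously on $x$. By variation of constants, $\gamma(t)$ is a convex combination of $\eta_0(x)$ and the $y_k$, so it lies in $Q_2$. The points of $Y$ with $|y|=S$ are rest points, so $\gamma$ stays in $Y$.

The function $L(x,\gamma(t))$ is locally Lipschitz. By (2.2) and (2.5), its derivative is almost everywhere at least $\Phi_2(\gamma,\gamma')+\zeta E\ge0$. Points with $E=0$ are rest points, which proves (i).

If $E$ is initially zero, (2.3) is trivial. Otherwise $E$ stays positive, by uniqueness of solutions. Then $E'\le-E-\Phi_2(\gamma,\gamma')$ almost everywhere while $|\gamma|\le S-1$, and integration gives (2.3). $\square$

**Lemma 2.4** *For $j=1,2,\dots$, let $\xi^j:Y\to X$ and $\eta^j:X\to Y$ be continuous. Suppose that $|\xi^j|\le R-1$, $|\eta^j|\le S-1$, and*
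$$L(\xi^j(y),y)\le2j^{-2},\qquad L(x,\eta^j(x))\ge-2j^{-2}\qquad(x\in X,\ y\in Y).$$
*Then there is a stationary point $(\bar x,\bar y)$ with $L(\bar x,\bar y)=0$. Along a subsequence, it is the limit both of points $(\xi^j(y^j),y^j)$ and of points $(x^j,\eta^j(x^j))$.*

*Proof* For $(x,y)\in X\times Y$, let $d_2(x,y)$ maximize
$$\alpha\Big(\big(\nabla_yf_i(x,y)^Td-s(y+d|D_i)+s(y|D_i)\big)_{i=1}^l\Big)-\tfrac12|d|^2$$
subject to $y+d\in Y$. This function is strongly concave, so $d_2$ is unique and continuous. If $d_2(x,y)=0$ and $|y|<S$, differentiation at $d=0$ shows that $(x,y)$ is $y$-stationary.

The maximum is nonnegative. Hence (2.2), convexity of the support functions and uniform continuity of the gradients give
$$L(x,y+\tau d_2)\ge L(x,y)+\tfrac\tau2|d_2|^2-o(\tau)\qquad(\tau\downarrow0),$$
uniformly on $X\times Y$. The exchange gives a continuous map $d_1$ with the corresponding properties, in particular
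$$L(x+\tau d_1,y)\le L(x,y)-\tfrac\tau2|d_1|^2+o(\tau).$$

By Brouwer's theorem, there is $(x^j,y^j)\in X\times Y$ such that
$$x^j=\xi^j(y^j)+d_1^j/j,\qquad y^j=\eta^j(x^j)+d_2^j/j,$$
where $d_1^j=d_1(\xi^j(y^j),y^j)$ and $d_2^j=d_2(x^j,\eta^j(x^j))$. Therefore
$$-\frac2{j^2}+\frac{|d_2^j|^2}{2j}-o(1/j)\le L(x^j,y^j)\le\frac2{j^2}-\frac{|d_1^j|^2}{2j}+o(1/j).$$
It follows that $d_1^j\to0$, $d_2^j\to0$ and $L(x^j,y^j)\to0$. Any cluster point $(\bar x,\bar y)$ satisfies $|\bar x|\le R-1$, $|\bar y|\le S-1$ and $d_1=d_2=0$, so it has the stated properties. $\square$

## 3 Mond–Weir Type Higher-Order Symmetric Duality

Let the kernels $h_i(x,y,p_i)$ and $g_i(x,y,r_i)$ be differentiable in $p_i\in\mathbb R^m$ and $r_i\in\mathbb R^n$, respectively. Put

$$\begin{aligned}
a_i&=f_i(x,y)+s(x|C_i)-y^Tz_i+h_i(x,y,p_i)-p_i^T\nabla_{p_i}h_i(x,y,p_i),\\
b_i&=f_i(u,v)-s(v|D_i)+u^Tw_i+g_i(u,v,r_i)-r_i^T\nabla_{r_i}g_i(u,v,r_i),\\
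A&=\sum_{i=1}^l\lambda_i[\nabla_yf_i(x,y)-z_i+\nabla_{p_i}h_i(x,y,p_i)],\\
B&=\sum_{i=1}^l\lambda_i'[\nabla_xf_i(u,v)+w_i+\nabla_{r_i}g_i(u,v,r_i)].
\end{aligned}$$

We consider the pair of [10, 20], with the weights ranging over $\Lambda$.

**(MHNP)** Minimize $(a_1,\dots,a_l)$ over $(x,y,\lambda,z,p)$, subject to
$$-A\in Q_2^*,\quad y^TA\ge0,\quad x\in Q_1,\quad z_i\in D_i,\quad\lambda\in\Lambda .$$

**(MHND)** Maximize $(b_1,\dots,b_l)$ over $(u,v,\lambda',w,r)$, subject to
$$B\in Q_1^*,\quad u^TB\le0,\quad v\in Q_2,\quad w_i\in C_i,\quad\lambda'\in\Lambda .$$

The exchange, together with $h_i\leftrightarrow-g_i$, interchanges the two problems.

Let $\mathcal P$ and $\mathcal D$ be their sets of feasible objective values. A primal feasible point with value $\bar a$ is *$K$-weakly efficient* if $\bar a-a\notin\operatorname{int}K$ for all $a\in\mathcal P$. The dual definition is symmetric. The *gap* is

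$$G=\inf\{\beta(a-b):a\in\mathcal P,\ b\in\mathcal D\}.$$

*Weak duality* means that $b-a\notin\operatorname{int}K$ for all $a\in\mathcal P$ and $b\in\mathcal D$. It is equivalent to $G\ge0$. For a fixed weight, $G$ is the weighted primal infimum minus the weighted dual supremum.

We use the following conditions. The first two are required for all $i$ and all $(x,y)\in Q_1\times Q_2$.

- **(I)** $h_i(x,y,0)=g_i(x,y,0)=0$, $\nabla_{p_i}h_i(x,y,0)=0$ and $\nabla_{r_i}g_i(x,y,0)=0$.
- **(II)** For each $q\in\mathbb R^m$, there is $p_i$ with $\nabla_{p_i}h_i=-q$ and $h_i-p_i^T\nabla_{p_i}h_i\le\Phi_2^*(y,q)$. For each $q\in\mathbb R^n$, there is $r_i$ with $\nabla_{r_i}g_i=q$ and $r_i^T\nabla_{r_i}g_i-g_i\le\Phi_1^*(x,q)$.
- **(III)** Either $\sup_{y\in Q_2}\beta(F(x_0,y))<\infty$ for some $x_0\in Q_1$, or $\inf_{x\in Q_1}\alpha(F(x,y_0))>-\infty$ for some $y_0\in Q_2$.
- **(IV)** On $Q_1\times Q_2$, we have $\beta(F(x,y))\to-\infty$ as $|y|\to\infty$, uniformly for bounded $x$, and $\alpha(F(x,y))\to+\infty$ as $|x|\to\infty$, uniformly for bounded $y$.

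**Remark 3.1** Condition (II) concerns only the kernels. It holds for $h_i$ in either of the following cases, and symmetrically for $g_i$.

(a) We have $h_i(x,y,p)\le-\Phi_2(y,p)$, and $\Phi_2(y,p)/|p|\to\infty$ as $|p|\to\infty$. Take $p_i$ to maximize $q^Tp+h_i(x,y,p)$.

(b) We have $h_i=\frac12p^TH_i(x,y)p$, where $H_i$ is symmetric and nonsingular, of any signature, with $\|H_i^{-1}\|\le1/\mu(|y|)$. Take $\Phi_2=\frac12\mu(|y|)|p|^2$ and $p_i=-H_i^{-1}q$. By Lemma 2.1, a bound $\|H_i^{-1}\|\le C(1+|y|)^2$ gives a strongly complete cost.

**Theorem 3.1** (No Positive Gap) *Suppose that* (II) *holds with complete costs and that* (III) *holds. Then both problems are feasible and $G\le0$. In particular, weak duality implies $G=0$.*

*Proof* Let $(x,y)\in Q_1\times Q_2$. Suppose that $\lambda\in\Lambda$, $z_i\in\partial s(y|D_i)$ and $q$ satisfy the inclusion in Lemma 2.2, and choose each $p_i$ by (II). Since $\lambda^Te=1$, we get $A\in N_{Q_2}(y)$. Thus the point is primal feasible, and
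$$y^TA=0,\qquad a_i\le F_i(x,y)+\Phi_2^*(y,q).\tag{3.1}$$
The inclusion can always be met by choosing $q\in\Gamma$. Hence $\mathcal P\ne\emptyset$, and likewise $\mathcal D\ne\emptyset$.

Assume that $G\ge0$, and define
$$\theta(c)=\sup_{a\in\mathcal P}\alpha(c-a).\tag{3.2}$$
Then $\theta\ge0$ on $\mathcal P$ and $\theta\le-G$ on $\mathcal D$. Superadditivity of $\alpha$ shows that $\theta$ is finite and satisfies (2.2). Put $L=\theta\circ F$.

When $\Delta_2(x,y)$ is finite, Lemma 2.2 and (3.1) give $a\in\mathcal P$ with $0\le\theta(a)\le L(x,y)+\Delta_2(x,y)$. The same reasoning applies to the dual. Thus
$$L+\Delta_2\ge0,\qquad-L+\Delta_1\ge G\qquad\text{on }Q_1\times Q_2.\tag{3.3}$$

Suppose now that $G>0$, and put $\varepsilon=G/5$. By symmetry, we may assume the first alternative of (III). By (2.2), there is $M>0$ with $G-\varepsilon+L(x_0,y)\le M$ for all $y\in Q_2$. Choose $T$ with $M\exp(-T)\le\varepsilon$. Since $\Phi_1$ is complete, there is $R$ such that all curves from $x_0$ with duration at most $T$ and $J\le M$ stay in $|x|<R-1$.

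This fixes the compact set $X$. Choose $M'>0$ with $-L(x,0)\le M'$ on $X$, and $T'$ with $M'\exp(-T')\le\varepsilon$. Since $\Phi_2$ is complete, there is $S$ such that all curves from $0$ with duration at most $T'$ and $J\le M'$ stay in $|y|<S-1$.

Apply Lemma 2.3 with $\kappa=-\varepsilon$ and $\eta_0=0$. A resulting curve cannot reach $|y|=S-1$ by time $T'$, because (2.3), applied at the first such time, would contradict the choice of $S$. Hence (2.3) holds at time $T'$ and gives
$$L(x,\eta_{T'}(x))\ge-2\varepsilon\qquad(x\in X).$$
In the same way, the exchanged lemma, with $\kappa=G-\varepsilon$ and starting point $x_0$, gives a continuous map $\xi_T:Y\to X$ with
$$L(\xi_T(y),y)\le-G+2\varepsilon\qquad(y\in Y).$$
By Brouwer's theorem, there is a point with $x=\xi_T(y)$ and $y=\eta_{T'}(x)$. At this point the two inequalities give $G\le4\varepsilon$, a contradiction. $\square$

The next theorem gives exact solutions. It does not assume that either problem is solvable, so it contains both strong and converse duality.

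**Theorem 3.2** (Strong and Converse Duality) *Suppose that* (I) *and weak duality hold, together with one of the following:*

(a) *condition* (II) *with strongly complete costs, and condition* (III);

(b) *condition* (IV).

*Then the following statements hold.*

(i) *There are a stationary point $(\bar x,\bar y)$ and $\bar\lambda,\bar\lambda',\bar z,\bar w$ such that $(\bar x,\bar y,\bar\lambda,\bar z,\bar p=0)$ and $(\bar x,\bar y,\bar\lambda',\bar w,\bar r=0)$ are $K$-weakly efficient solutions of* (MHNP) *and* (MHND), *respectively. Both objective values equal $F(\bar x,\bar y)$.*

(ii) *If there are only finitely many stationary points, then $(\bar x,\bar y)$ can be chosen so that, for all $x\in Q_1$ and $y\in Q_2$,*
$$F(\bar x,y)-F(\bar x,\bar y)\notin\operatorname{int}K,\qquad F(\bar x,\bar y)-F(x,\bar y)\notin\operatorname{int}K .$$

For a fixed weight, $\bar\lambda'=\bar\lambda$, and (ii) says that $(\bar x,\bar y)$ is a global saddle point of $\bar\lambda^TF$.

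*Proof* By Lemma 2.2 and (I), each $y$-stationary point gives a primal feasible point with $p=0$, $y^TA=0$ and value $F(x,y)$. Each $x$-stationary point gives a dual feasible point in the same way.

In case (a), we again assume the first alternative of (III). The preceding proof supplies $\theta$, $L$ and (3.3).

In case (b), take $\Phi_1=\Phi_2=0$ and $x_0=0$. For $\lambda\in\Lambda$, the function $\lambda^TF(0,\cdot)$ has a maximizer on $Q_2$, and this gives a $y$-stationary point. Thus $\mathcal P\ne\emptyset$, and likewise $\mathcal D\ne\emptyset$. Define $\theta$ by (3.2) and put $L=\theta\circ F$. Now $\Delta_2$ is zero at $y$-stationary points and infinite elsewhere, and similarly for $\Delta_1$. So (3.3) holds in this case too.

Let $\eta_0:Q_1\to Q_2$ and $\xi_0:Q_2\to Q_1$ be any continuous maps with $\xi_0=x_0$ outside a bounded set. We claim that some stationary point satisfies
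$$L(\bar x,\eta_0(\bar x))\le L(\bar x,\bar y)=0\le L(\xi_0(\bar y),\bar y).\tag{3.4}$$

We shall apply Lemma 2.3 and its exchanged form with $\kappa=-j^{-2}$, starting from $\eta_0$ and $\xi_0$. First we choose $R$ and $S$, independent of $j$, so that the curves stay in $|x|<R-1$ and $|y|<S-1$ for all time.

In both cases, some $M>0$ is an upper bound for $|\xi_0(y)|$ and $L(\xi_0(y),y)$ on $Q_2$. Once $R$ has been chosen, let $M'>0$ be an upper bound for $|\eta_0(x)|$ and $-L(x,\eta_0(x))$ on $X$.

In case (a), choose $R$ from the strong completeness of $\Phi_1$ with the constant $M$. Then choose $S$ from that of $\Phi_2$ with the constant $M'$. As before, (2.3) rules out a first exit time.

In case (b), condition (IV) and (2.2) show that $W=\{y\in Q_2:L(\xi_0(y),y)>0\}$ is bounded. For $y\notin W$, the curve from $\xi_0(y)$ is constant. For $y\in W$, it stays in $\{x\in Q_1:L(x,y)\le M\}$, and these sets are uniformly bounded. Choose $R-1$ larger than their bound and than $M$. The curves from $\eta_0(x)$ stay in the sets $\{y\in Q_2:L(x,y)\ge-M'\}$, which are uniformly bounded for $x\in X$. This determines $S$.

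Thus (2.3) and its exchanged form hold for every $T$. Stop the curves when $\max\{M,M'\}\exp(-T)\le j^{-2}$. The resulting maps $\xi^j$ and $\eta^j$ satisfy the hypotheses of Lemma 2.4. By Lemma 2.3(i), they also satisfy
$$L(x,\eta^j(x))\ge L(x,\eta_0(x)),\qquad L(\xi^j(y),y)\le L(\xi_0(y),y).$$
Passing to the limit along the points given by Lemma 2.4 proves (3.4).

Constant starting maps now give a stationary point, so $F(\bar x,\bar y)\in\mathcal P\cap\mathcal D$. Weak duality makes the two corresponding feasible points $K$-weakly efficient. This proves (i).

For (ii), consider the finitely many first coordinates $x$ of stationary points. Whenever $\sup_{y\in Q_2}L(x,y)>0$, prescribe $\eta_0(x)$ so that $L(x,\eta_0(x))>0$. Similarly, for each second coordinate $y$ with $\inf_{x\in Q_1}L(x,y)<0$, prescribe $\xi_0(y)$ so that $L(\xi_0(y),y)<0$. Since the cones are convex, bump functions with disjoint compact supports extend these values to admissible maps.

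The point given by (3.4) must then satisfy
$$L(\bar x,y)\le0=L(\bar x,\bar y)\le L(x,\bar y)\qquad(x\in Q_1,\ y\in Q_2).$$
By (2.2), this implies (ii). $\square$

## 4 Wolfe Type Higher-Order Symmetric Duality

With the same notation, the Wolfe type pair is as follows.

**(WHNP)** Minimize $(a_1,\dots,a_l)^T-(y^TA)e$, subject to
$$-A\in Q_2^*,\quad x\in Q_1,\quad z_i\in D_i,\quad\lambda\in\Lambda .$$

**(WHND)** Maximize $(b_1,\dots,b_l)^T-(u^TB)e$, subject to
$$B\in Q_1^*,\quad v\in Q_2,\quad w_i\in C_i,\quad\lambda'\in\Lambda .$$

In this section, $\mathcal P$, $\mathcal D$, $G$ and weak duality refer to this pair.

**Theorem 4.1** (Strong and Converse Duality) *Theorems 3.1 and 3.2 hold for* (WHNP) *and* (WHND) *under the same hypotheses.*

*Proof* Every primal point constructed in Section 3 satisfies $y^TA=0$, and every dual point satisfies $u^TB=0$. These points are feasible for the Wolfe problems and have the same objective values there. Hence (3.3) holds when $\theta$ is defined from the Wolfe values. The remaining arguments are unchanged. $\square$

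Zero kernels do not satisfy (II), and for them (III) does not exclude a positive gap. Feasible semidefinite primal–dual pairs give examples [14]. Theorem 4.1 therefore exhibits a difference between first-order and higher-order models.

Under the customary invexity hypotheses, (III) is automatic. Recall that $\varphi$ is *higher-order invex* at $u$ with respect to $\eta$ and $g$ if, for all $x$ and $r$,
$$\varphi(x)-\varphi(u)\ge\eta(x,u)^T[\nabla\varphi(u)+\nabla_rg(u,r)]+g(u,r)-r^T\nabla_rg(u,r).$$

**Corollary 4.1** *Fix the weight $\bar\lambda$, and let* (II) *hold with complete costs. Assume the following for every $i$.*

- *At each dual feasible point, $f_i(\cdot,v)+(\cdot)^Tw_i$ is higher-order invex at $u$ with respect to $\eta_1$ and $g_i(\cdot,v,\cdot)$, where $\eta_1(x,u)+u\in Q_1$ for $x\in Q_1$.*
- *At each primal feasible point, $-f_i(x,\cdot)+(\cdot)^Tz_i$ is higher-order invex at $y$ with respect to $\eta_2$ and $-h_i(x,\cdot,\cdot)$, where $\eta_2(v,y)+y\in Q_2$ for $v\in Q_2$.*

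*Then both weighted optimal values equal*
$$\inf_{x\in Q_1}\sup_{y\in Q_2}\bar\lambda^TF(x,y)=\sup_{y\in Q_2}\inf_{x\in Q_1}\bar\lambda^TF(x,y).$$
*If also* (I) *holds and the costs are strongly complete, then $\bar\lambda^TF$ has a saddle point, which solves both problems with $p=0$ and $r=0$.*

*Proof* At a dual feasible point, sum the invexity inequalities with weights $\bar\lambda_i$. Since $\eta_1^TB\ge-u^TB$ and $x^Tw_i\le s(x|C_i)$, we get
$$\bar\lambda^Tb-u^TB\le\inf_{x\in Q_1}\bar\lambda^TF(x,v).$$
Symmetrically, each weighted primal value is at least $\sup_{v\in Q_2}\bar\lambda^TF(x,v)$. These inequalities give weak duality. They also give (III), because (II) ensures feasibility. Combining them with Theorem 4.1 proves both assertions. $\square$

**Corollary 4.2** *Let $\omega(|p|)$ be a differentiable superlinear cost, positive for $p\ne0$, and put $\omega^*(\tau)=\sup_{t\ge0}[\tau t-\omega(t)]$. Let $f\in C^1(\mathbb R^n\times\mathbb R^m)$ satisfy $\inf_x\sup_yf<\infty$ or $\sup_y\inf_xf>-\infty$. Then*
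$$\inf_{x,y}\big[f+\omega^*(|\nabla_yf|)\big]\le\sup_{x,y}\big[f-\omega^*(|\nabla_xf|)\big].$$
*If equality and* (2.1) *hold, both sides are attained at a common critical point of $f$.*

*Proof* Take $l=1$, $Q_1=\mathbb R^n$, $Q_2=\mathbb R^m$, $C_1=\{0\}$, $D_1=\{0\}$, $h=-\omega(|p|)$ and $g=\omega(|r|)$. The constraints are $A=0$ and $B=0$. By Fenchel's equality, the objective values are the two bracketed expressions. Apply Lemma 2.1 and Theorem 4.1. $\square$

In particular, suppose that
$$f-\inf_xf\le\omega^*(|\nabla_xf|),\qquad\sup_yf-f\le\omega^*(|\nabla_yf|)$$
everywhere. Then the minimax equality holds, and under (2.1) a saddle point exists. Quadratic $\omega$ gives the two-sided Polyak–Łojasiewicz condition of [19].

## 5 Necessity of the Assumptions

In this section, $l=1$, $K=\mathbb R_+$, $Q_1=\mathbb R^n$, $Q_2=\mathbb R^m$, and the support terms vanish. The two types of models then coincide.

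Call a cost *radial* if it has the form $\Phi(y,p)=\omega(|y|,|p|)$, is positive for $p\ne0$, and is differentiable and superlinear in $p$.

**Theorem 5.1** *Let $n,m\ge1$, $g=\Phi_1(x,r)$ and $h=-\Phi_2(y,p)$, where both costs are radial.*

(i) *We have $G\le0$ for every $C^1$ function $f$ satisfying* (III) *if and only if both costs are complete.*

(ii) *Weak duality implies $\mathcal P\cap\mathcal D\ne\emptyset$ for every $C^1$ function $f$ satisfying* (III) *if and only if both costs are strongly complete.*

*Proof* Sufficiency follows from Remark 3.1 and Theorems 3.1 and 3.2. For necessity, by symmetry, suppose that $\Phi=\Phi_2=\omega(|y|,|p|)$ lacks the property in question. Put $\varepsilon=\frac12$ in case (i), and $\varepsilon=0$ in case (ii). We shall construct a positive $C^1$ function $U$ on $\mathbb R^m$ with
$$\Phi^*(y,-\nabla U(y))\ge U(y)+\varepsilon.\tag{5.1}$$

This suffices. Indeed, $f(x,y)=-U(y)$ satisfies (III). Every primal value equals $-U+\Phi^*(y,-\nabla U)\ge\varepsilon$. Dual feasibility forces $r=0$, so every dual value is negative. Hence $G\ge\varepsilon$ and $\mathcal P\cap\mathcal D=\emptyset$.

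For $\rho\ge0$ and $E>0$, define
$$\sigma(\rho,E)=\min_{t>0}\frac{E+\omega(\rho,t)}t.$$
By Dini's theorem, $\omega(\rho,t)/t\to\infty$ locally uniformly in $\rho$. The minimum can therefore be taken, locally in $(\rho,E)$, over a fixed compact subinterval of $(0,\infty)$. So $\sigma$ is positive and continuous.

Moreover, $\sigma$ increases in $E$, while $\sigma/E$ strictly decreases. In particular, $\sigma$ is locally Lipschitz in $E$. We also have $\sigma(\rho,E)\le E+\omega(\rho,1)$. Inequality (5.1) is equivalent to
$$|\nabla U(y)|\ge\sigma(|y|,U(y)+\varepsilon).\tag{5.2}$$

*Step 1.* We find a positive solution on $\mathbb R$ of
$$\varphi'(\tau)=-\sigma(|\tau|,\varphi(\tau)+\varepsilon).\tag{5.3}$$
The linear bound on $\sigma$ excludes blow-up to the left. Only positivity to the right needs proof.

In case (i), there is $M$ such that curves with $|\gamma(0)|\le M$, $T\le M$ and $J(\gamma)\le M$ go arbitrarily far. Since $\sigma(|\gamma|,1)|\gamma'|\le1+\Phi(\gamma,\gamma')$, we get $\int_M^\infty\sigma(\rho,1)\,d\rho\le2M$. Choose $\tau_0\ge M$ with $\int_{\tau_0}^\infty\sigma(\rho,1)\,d\rho<\frac12$. The solution with $\varphi(\tau_0)=\frac12$ stays positive.

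In case (ii), there is $M$ such that curves with $|\gamma(0)|\le M$ and $J(\gamma)\le M$ go arbitrarily far. Solve (5.3) with $\varphi(M)=M+2$. Suppose that $\varphi$ tends to zero at a finite $\tau_*>M$. Take one of these curves that first reaches radius $\tau_*$ at a time $T$, and put
$$E(t)=\exp(-t)\big(M+1-J(\gamma|_{[0,t]})\big)\ge\exp(-T).$$
Then $-E'=E+\Phi(\gamma,\gamma')\ge\sigma(|\gamma|,E)|\gamma'|$. Writing $P(t)=\varphi(|\gamma(t)|)$, we obtain almost everywhere on $[0,T)$
$$\frac d{dt}\log\frac PE\ge|\gamma'|\left(\frac{\sigma(|\gamma|,E)}E-\frac{\sigma(|\gamma|,P)}P\right).$$
The right side is nonnegative while $P\ge E$, and $P(0)>E(0)$. Thus $P>E\ge\exp(-T)$ on $[0,T)$. This contradicts $P(t)\to0$ as $t\to T$.

In both cases, the monotonicity properties of $\sigma$ show that $\psi=2\varphi$ satisfies
$$|\psi'(\tau)|>\sigma(|\tau|,\psi(\tau)+\varepsilon).\tag{5.4}$$
If $m=1$, take $U=\psi$.

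*Step 2.* Let $m\ge2$, and write $y=(\tau,y')$. Put $\bar\omega(t)=\max_{0\le\rho\le t}\omega(\rho,1)$, and let $\Theta$ solve the linear equation
$$\Theta'(\zeta)=\min\{\zeta,1\}\big(1+\Theta(\zeta)+\bar\omega(2\zeta)\big),\qquad\Theta(0)=0.$$
By (5.4) and continuity, there is a continuous function $\zeta_0:\mathbb R\to(0,1]$ such that
$$\frac{|\psi'(\tau)|}{1+\zeta}\ge\sigma\big(\rho,\psi(\tau)+\Theta(\zeta)+\varepsilon\big)\tag{5.5}$$
whenever $0\le\zeta\le\zeta_0(\tau)$ and $|\tau|\le\rho\le|\tau|+\zeta$.

Choose a $C^1$ function $\delta$ with
$$|\delta'|\le1,\qquad0<\delta(\tau)\le\frac{\zeta_0(\tau)}{1+\psi(\tau)+\varepsilon+\bar\omega(2|\tau|)}.$$
For example, take $\delta(\tau)=\int_{|\tau|}^\infty b$, where $b$ is continuous, vanishes only at $0$, and is sufficiently small and rapidly decaying. Define
$$U(y)=\psi(\tau)+\Theta(\zeta),\qquad\zeta=|y'|/\delta(\tau).$$
This function is positive, and it is $C^1$ because $\Theta'(0)=0$. Also $|\tau|\le|y|\le|\tau|+\zeta$.

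The derivative of $U$ in the direction $(1,\delta'y'/\delta)$ equals $\psi'(\tau)$, and this direction has norm at most $1+\zeta$. Hence (5.5) proves (5.2) when $\zeta\le\zeta_0(\tau)$. When $\zeta\ge\zeta_0(\tau)$,
$$\begin{aligned}|\nabla U|\ge\frac{\Theta'(\zeta)}{\delta(\tau)}&\ge\big(1+\psi+\varepsilon+\bar\omega(2|\tau|)\big)\big(1+\Theta+\bar\omega(2\zeta)\big)\\&\ge U+\varepsilon+\omega(|y|,1)\ge\sigma(|y|,U+\varepsilon).\end{aligned}$$
Thus (5.2) holds everywhere. $\square$

For example, take $g=\omega(|r|)$ and $h=-\omega(|p|)$, for a radial cost with $\omega(t)=\exp(-t^{-c})$ near $0$ and $c>0$. Under (III), these kernels never leave a positive gap. They turn weak duality into strong duality for all such $f$ exactly when $c<1$.

The last two examples use $n=m=1$, $g=r^2/2$ and $h=-p^2/2$.

**Example 5.1** Let $f(x,y)=\varphi(x+y)$ with $\varphi(t)=t+t|t|/2$. Then $\frac12(\varphi')^2=|\varphi|+\frac12$. The primal minimum is $\frac12$ and the dual maximum is $-\frac12$. Thus (III) cannot be omitted from Theorem 3.1 or Theorem 3.2(a).

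**Example 5.2** Let $f(x,y)=\frac12(x-\sin y)^2$. All primal values are nonnegative and all dual values are zero. So weak duality holds and Theorem 3.2(i) applies, although $-f(0,\cdot)$ is not invex. The stationary points form the curve $x=\sin y$, and
$$\inf_x\sup_yf=\tfrac12>0=\sup_y\inf_xf.$$
Thus Theorem 3.2(i) covers problems for which the minimax equality fails, and the finiteness assumption in Theorem 3.2(ii) cannot be omitted.

## References

[1] Agarwal, R.P., Ahmad, I., Gupta, S.K.: A note on higher-order nondifferentiable symmetric duality in multiobjective programming. *Appl. Math. Lett.* **24**, 1308–1311 (2011)

[2] Bazaraa, M.S., Goode, J.J.: On symmetric duality in nonlinear programming. *Oper. Res.* **21**, 1–9 (1973)

[3] Chen, X.: Higher-order symmetric duality in nondifferentiable multiobjective programming problems. *J. Math. Anal. Appl.* **290**, 423–435 (2004)

[4] Dantzig, G.B., Eisenberg, E., Cottle, R.W.: Symmetric dual nonlinear programs. *Pac. J. Math.* **15**, 809–812 (1965)

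[5] Debnath, I.P., Gupta, S.K., Ahmad, I.: A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs. *OPSEARCH* **53**, 151–156 (2016)

[6] Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **51**, 479–494 (2000)

[7] Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. *J. Optim. Theory Appl.* **67**, 297–320 (1990)

[8] Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271–310 (1966)

[9] Kurdyka, K.: On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48**, 769–783 (1998)

[10] Lee, Y.J., Kim, D.S.: Nondifferentiable higher order symmetric duality in multiobjective programming involving cones. *J. Nonlinear Convex Anal.* **13**, 599–614 (2012)

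[11] Mangasarian, O.L.: Second and higher order duality in nonlinear programming. *J. Math. Anal. Appl.* **51**, 607–620 (1975)

[12] Mond, B., Weir, T.: Generalized concavity and duality. In: Schaible, S., Ziemba, W.T. (eds.) *Generalized Concavity in Optimization and Economics*, pp. 263–279. Academic Press, New York (1981)

[13] Palais, R.S.: Lusternik–Schnirelman theory on Banach manifolds. *Topology* **5**, 115–132 (1966)

[14] Pataki, G.: On positive duality gaps in semidefinite programming. arXiv:1812.11796

[15] Rockafellar, R.T.: *Convex Analysis*. Princeton University Press, Princeton (1970)

[16] Schechter, M.: Sandwich pairs in critical point theory. *Trans. Am. Math. Soc.* **360**, 2811–2823 (2008)

[17] Silva, E.A.B.: Linking theorems and applications to semilinear elliptic problems at resonance. *Nonlinear Anal.* **16**, 455–477 (1991)

[18] Thoma, V., Shen, Z., He, N.: On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045 (2026)

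[19] Yang, J., Kiyavash, N., He, N.: Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621 (2020)

[20] Yang, X.M., Yang, J., Yip, T.L.: On nondifferentiable higher-order symmetric duality in multiobjective programming involving cones. *J. Oper. Res. Soc. China* **1**, 453–465 (2013)
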